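# On Alternating-Time Hyperproperties, Counting, and ε₀

Claude

*Autonomous unpublished manuscript*

## Abstract

HyperATL$^*_S$ (Beutner and Finkbeiner 2024) compares the outcomes of several strategic interactions. One of its motivating properties is that a coalition can reach a goal *more often* than another. However, the logic cannot count: it cannot state that one outcome has, at every moment, reached the goal at least as many times as another. We determine what it costs to add such comparisons. Model checking on finite game structures remains decidable for every quantifier prefix and all sharing constraints, provided that the comparisons occur **(1)** positively and **(2)** only in safety formulas. Dropping either restriction makes the problem undecidable. With both, it is complete for the fast-growing class $\mathbf F_{\varepsilon_0}$, and it is already hard with a single comparison on a fixed two-state system. On each finite system the counters can be capped, which turns the formula into ordinary HyperATL$^*_S$. No function that is provably total in Peano arithmetic yields a sufficient cap.

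## 1 Introduction

Alternating-time temporal logic states what a coalition of agents can enforce (Alur, Henzinger, and Kupferman 2002). HyperATL$^*_S$ also names the resulting paths and lets agents share strategies, so it can compare coalitions. Beutner and Finkbeiner (2024) motivate it with two comparisons: reaching a target *sooner*, and reaching it *more often*. They formalize the second by strict inclusion of the sets of time points (their template Optimality III). Under this reading, a team that delivers at every odd step is incomparable with a team that delivers at every hundredth step.

**Counting.** We ask what happens if the visits are counted. Let $a_\pi\succeq b_{\pi'}$ state that, up to every time point, $a$ has held on $\pi$ at least as many times as $b$ has held on $\pi'$. Then

$$\langle\!\langle A\rangle\!\rangle_\xi\,\pi.\;[\![A']\!]\,\pi'.\;\mathit{tgt}_\pi\succeq \mathit{tgt}_{\pi'}\tag{1}$$

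states that $A$, under sharing constraint $\xi$, has a strategy none of whose outcomes $A'$ can be sure to overtake. We show that HyperATL$^*_S$ cannot express (1). We extend it to a logic HyperATL$^*_\#$, in which linear inequalities between counts may occur positively in safety formulas.

**Model Checking.** We prove that model checking of HyperATL$^*_\#$ is decidable. The usual elimination of quantifiers now produces infinite automata. We equip their states with an order that survives each elimination, and we rank the states by ordinals. Where Beutner and Finkbeiner's algorithm pays two exponentials per quantifier, ours pays two exponentials *of ordinals*.

**Complexity.** A tower of ordinals is unavoidable: the problem is $\mathbf F_{\varepsilon_0}$-complete. Write $\Omega_k$ for a tower of $k$ copies of $\omega$. With $n$ quantifiers the problem is in $\mathbf F_{\Omega_{2n+4}}$, and with $2k+O(1)$ quantifiers it is $\mathbf F_{\Omega_k}$-hard. The lower bound uses Hall's marriage theorem to define tree embeddings from one-sided counting. It needs only one agent, so it also applies to the corresponding extension of HyperLTL.

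## 2 Related Work

Quantitative variants of ATL constrain the payoffs of a single play (Bulling and Goranko 2013; Najib 2026). Frenkel and Atzmon (2026) note that comparing accumulated path lengths lies beyond synchronous HyperLTL. The closest hyperlogic to ours is HyperVPA (Kuske, Winter, and Zimmermann 2026), whose bodies are visibly pushdown automata. Its model checking is decidable when the stack height depends only on the first quantifier block, and undecidable when it may depend on a later block. Our counters may depend on every path. We require instead that a larger counter never hurts.

For the prefix $\forall\exists$ and one counter, our problem is close to trace universality of one-counter nets, which is $\mathbf F_\omega$-complete (Hofman and Totzke 2014). It is also close to energy games with imperfect information (Degorre et al. 2010), and we use the same kind of stopping test. To our knowledge, decidability for arbitrary alternation is new even without strategies. Monadic logic with unrestricted cardinality comparisons is undecidable (see Bès 2013). Known decidable variants restrict the quantification of counted sets (Klaedtke and Rueß 2003), or compare them positively with one global bound (Colcombet 2013).

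Our product construction is that of Beutner and Finkbeiner (2023, 2024), applied to infinite ordered automata. That the resulting orders are well-quasi-orders also follows from the theory of better-quasi-orders (see Abdulla and Nylén 2000). Balasubramanian (2020) bounds bad sequences for one level of finite sets over $\mathbb N^d$. We give a direct argument for any number of levels, in the spirit of ideal completions (Finkel and Goubault-Larrecq 2009). Our lower bound rests on the hardness of nested counter systems (Decker and Thoma 2016; Balasubramanian and Schmidt 2026). Reversing a lossy computation is a known device (Ouaknine and Worrell 2005).

## 3 Preliminaries

A concurrent game structure (CGS) $\mathcal G=(S,s_0,\mathbb A,\kappa,L)$ has finite sets of states $S$ and actions $\mathbb A$, an initial state $s_0$, a transition function $\kappa:S\times(\mathit{Agts}\to\mathbb A)\to S$, and a labeling $L:S\to2^{AP}$. A strategy is a map $S^+\to\mathbb A$. For $A\subseteq \mathit{Agts}$, a sharing constraint is a set $\xi\subseteq A^2\cup\overline A^2$. A vector of strategies or actions *respects* $\xi$ if agents related by $\xi$ receive equal entries.

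**HyperATL$^*_S$.** A state formula has the form $\mathsf Q_1\pi_1\ldots\mathsf Q_n\pi_n.\,\psi$, where each $\mathsf Q_i$ is some $\langle\!\langle A\rangle\!\rangle_\xi$ or $[\![A]\!]_\xi$. The body $\psi$ is an LTL formula over atoms $a_\pi$ and $\varphi_\pi$, with $\varphi$ a closed state formula. These atoms refer to the current state of $\pi$, and all paths advance synchronously.

For a state $s$ and a path assignment $\Pi:V\to S^\omega$,

$$s,\Pi\models\langle\!\langle A\rangle\!\rangle_\xi\pi.\varphi\quad\text{iff}\quad\exists\boldsymbol f\,\forall\boldsymbol f'.\ \ s,\Pi[\pi\mapsto \mathit{Play}(s,\boldsymbol f\oplus\boldsymbol f')]\models\varphi.$$

Here $\boldsymbol f$ and $\boldsymbol f'$ range over the strategy vectors of $A$ and $\overline A$ that respect $\xi$, and $\mathit{Play}$ is the resulting path from $s$. The clause for $[\![A]\!]_\xi$ uses $\forall\boldsymbol f\,\exists\boldsymbol f'$. We write $\mathcal G\models\varphi$ if $s_0,\emptyset\models\varphi$. The word $\mathit{zip}(\Pi)\in(V\to S)^\omega$ lists the current states of all paths, step by step.

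**Fast-Growing Complexity.** Let $\Omega_1=\omega$, $\Omega_{k+1}=\omega^{\Omega_k}$ and $\varepsilon_0=\sup_k\Omega_k$. The norm $N(\alpha)$ is the largest coefficient in the hereditary Cantor normal form of $\alpha<\varepsilon_0$. For $g:\mathbb N\to\mathbb N$, put

$$F_{g,0}=g,\qquad F_{g,\alpha+1}(x)=F_{g,\alpha}^{x+1}(x),\qquad F_{g,\lambda}(x)=F_{g,\lambda(x)}(x),$$

with the standard fundamental sequences and $\varepsilon_0(x)=\Omega_{x+1}$. We omit $g$ when it is the successor function. The class $\mathbf F_\alpha$ contains the problems decidable in time $F_\alpha(p(z))$ on inputs of size $z$, where $p$ lies below level $\alpha$ of the extended Grzegorczyk hierarchy (Schmitz 2016).

**Proposition 1** (Schmitz 2014, Theorem 3.3; 2016, Corollary 4.3). *Let $g$ be primitive recursive and strictly increasing, with $g(x)>x$.*

1. *If $x\ge1$, $\Omega_{m+1}>\alpha_0>\dots>\alpha_{\ell-1}$, and $N(\alpha_k)\le g^k(x)$ for all $k<\ell$, then $g^\ell(x)\le F_{g,\Omega_m}(x)$.*
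2. *For $\alpha\ge\omega$, replacing $F_\alpha$ by $F_{g,\alpha}$ does not change $\mathbf F_\alpha$.*

## 4 HyperATL$^*_\#$

**Syntax.** A *counting term* has the form $t=c+\sum_i c_i\cdot\#(a_i)_{\pi_i}$, with $c\in\mathbb N$ and $c_i\in\mathbb Z$. *Safe* bodies are generated by

$$\chi::=\top\mid\bot\mid a_\pi\mid\neg a_\pi\mid\varphi_\pi\mid\neg\varphi_\pi\mid\mathsf{lead}(t)\mid\chi\wedge\chi\mid\chi\vee\chi\mid\mathsf X\chi\mid\chi\,\mathsf W\,\chi,$$

where $\mathsf W$ is weak until and $\mathsf G\chi:=\chi\,\mathsf W\,\bot$. A state formula of HyperATL$^*_\#$ is a quantifier prefix followed either by a safe body or by an arbitrary LTL formula over the atoms $a_\pi,\varphi_\pi$. Nested formulas $\varphi$ are closed HyperATL$^*_\#$ state formulas. The logic thus contains all of HyperATL$^*_S$.

**Semantics.** The weight of a letter $l:V\to S$ is the sum $w_t(l)$ of those $c_i$ with $a_i\in L(l(\pi_i))$. We define

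$$\Pi\models\mathsf{lead}(t)\quad\text{iff}\quad c+\sum_{m<k}w_t(\mathit{zip}(\Pi)(m))\ge0\ \text{ for all }k\in\mathbb N.$$

Under a temporal operator, counting starts at the position where the atom is evaluated. We abbreviate $\mathsf{lead}(\#a_\pi-\#b_{\pi'})$ by $a_\pi\succeq b_{\pi'}$. Longer terms compare several coalitions, as in the superadditivity property

$$\langle\!\langle A\cup A'\rangle\!\rangle\pi.\,[\![A]\!]\pi'.\,[\![A']\!]\pi''.\ \mathsf{lead}(\#\mathit{tgt}_\pi-\#\mathit{tgt}_{\pi'}-\#\mathit{tgt}_{\pi''}).$$

**Example 1.** Consider the scheduler of Beutner and Finkbeiner (2024), which starts idle. If work is granted, it reaches the working state after one step when both workers request, and after two steps when only one does. It then becomes idle again. Instantiate (1) with the working state as target, $A=A'=\mathit{Agts}$, and a shared strategy for the workers. The formula holds: always granting and requesting gives $\lfloor k/2\rfloor$ visits in the first $k$ positions, and no path gives more. The version with inclusion fails, since $\pi'$ can work at position 1 or at position 2, and $\pi$ cannot do both.

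**Proposition 2.** *Some instance of (1) is not equivalent, over finite CGSs, to any HyperATL$^*_S$ formula.*

The proof is in Appendix A.

## 5 Model Checking of HyperATL$^*_\#$

### 5.1 Ordered Alternating Automata

For a quasi-order $Q$, we order its finite subsets in two ways:

$$\begin{aligned}C\le D\text{ in }\mathrm{Or}(Q)&\quad\text{iff}\quad\forall x\in C\ \exists y\in D.\ x\le y,\\ C\le D\text{ in }\mathrm{And}(Q)&\quad\text{iff}\quad\forall y\in D\ \exists x\in C.\ x\le y.\end{aligned}$$

We read the elements of $\mathbb B(Q):=\mathrm{Or}(\mathrm{And}(Q))$ as positive Boolean formulas in disjunctive normal form. In particular $\bot=\emptyset$, and no other element lies below $\bot$. We have

$$\theta\le\theta'\quad\text{iff}\quad\text{every upward-closed }U\subseteq Q\text{ that satisfies }\theta\text{ satisfies }\theta'.\tag{2}$$

The forward direction is immediate. For the converse, let $U$ be the upward closure of a clause of $\theta$.

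In a product $I\times Q$ with $I$ finite, we order $I$ by equality.

**Definition 1.** An *ordered automaton* $\mathcal A=(Q,q_0,\delta)$ has a possibly infinite, decidable quasi-order $Q$ of states and a computable function $\delta:Q\times\Sigma\to\mathbb B(Q)$ that is monotone in the state. It accepts every word on which it has a run tree.

We extend $\delta$ to $\mathbb B(Q)$ by substituting $\delta(q,l)$ for each $q$ and multiplying out. We then extend it to finite words.

**Lemma 1.** *The extended $\delta$ is monotone. A word $u$ is accepted iff $\delta(q_0,v)\ne\bot$ for all finite prefixes $v$ of $u$.*

*Proof.* A set $U$ satisfies $\delta(\theta,l)$ iff $\{q\mid U\models\delta(q,l)\}$ satisfies $\theta$. If $U$ is upward closed, so is the latter set, and (2) gives monotonicity. By induction, $\delta(q_0,v)\neq\bot$ iff there is a partial run tree on $v$. We may assume that the children of each node form a clause of its transition. There are then finitely many partial run trees on each prefix, and Kőnig's lemma applies. ∎

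### 5.2 Model Checking Algorithm

Fix $\mathcal G$ and $\dot s\in S$. Following Beutner and Finkbeiner, we call an automaton *$(\mathcal G,\dot s)$-equivalent* to $\varphi$ if it accepts $\mathit{zip}(\Pi)$ exactly when $\dot s,\Pi\models\varphi$.

**Nested State Formulas.** We evaluate nested formulas bottom-up and replace them by fresh propositions. If the remaining body has no $\mathsf{lead}$ atom, we use the algorithm for HyperATL$^*_S$. Otherwise it is a safe body $\chi$.

**The Body.** We add counters to the usual translation of LTL (Vardi 1995). The automaton $\mathcal A_\chi$ has states $\mathit{Sub}(\chi)\times\mathbb N$. For a subformula $\eta$, let $\hat\eta=(\eta,c)$ if $\eta$ is a $\mathsf{lead}$ atom with constant $c$, and $\hat\eta=(\eta,0)$ otherwise. The initial state is $\hat\chi$. Constants and literals move to their truth value on the current letter, and

$$\begin{aligned}
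\delta((\mathsf{lead}(t),e),l)&=(\mathsf{lead}(t),e+w_t(l))\ \text{ if }e+w_t(l)\ge0,\text{ and }\bot\text{ otherwise},\\
\delta((\eta_1\circ\eta_2,e),l)&=\delta(\hat\eta_1,l)\circ\delta(\hat\eta_2,l)\quad\text{for }\circ\in\{\wedge,\vee\},\\
\delta((\mathsf X\eta,e),l)&=\hat\eta,\\
\delta((\eta_1\mathsf W\eta_2,e),l)&=\delta(\hat\eta_2,l)\vee\big(\delta(\hat\eta_1,l)\wedge(\eta_1\mathsf W\eta_2,0)\big).
\end{aligned}$$

Only the first line depends on $e$, and it is monotone. The run from a $\mathsf{lead}$ atom tracks exactly its partial sums. The standard induction on $\chi$ therefore shows that $\mathcal A_\chi$ is $(\mathcal G,\dot s)$-equivalent to $\chi$.

**Eliminating Path Quantification.**

**Theorem 1.** *Let $(Q,q_0,\delta)$ be an ordered automaton that is $(\mathcal G,\dot s)$-equivalent to $\varphi'$. For each quantifier $\mathsf Q$, we can construct an ordered automaton with states $S\times\mathbb B(Q)$ that is $(\mathcal G,\dot s)$-equivalent to $\mathsf Q\pi.\varphi'$.*

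*Proof.* The initial state is $(\dot s,q_0)$. Given a state $(s,\theta)$ and a letter $l$, let $\theta'=\delta(\theta,l[\pi\mapsto s])$. If $\theta'=\bot$, the transition is $\bot$. Otherwise, for $\mathsf Q=\langle\!\langle A\rangle\!\rangle_\xi$, it is

$$\bigvee_{\boldsymbol a}\ \bigwedge_{\boldsymbol a'}\ \big(\kappa(s,\boldsymbol a\oplus\boldsymbol a'),\theta'\big),$$

where $\boldsymbol a$ and $\boldsymbol a'$ range over the action vectors of $A$ and $\overline A$ that respect $\xi$. For $[\![A]\!]_\xi$ we use $\bigwedge_{\boldsymbol a}\bigvee_{\boldsymbol a'}$.

By Lemma 1, increasing $\theta$ can only increase $\theta'$, and so cannot turn it into $\bot$. The transition is thus monotone by (2). Appendix B proves equivalence. ∎

After all quantifiers are eliminated, the alphabet has the single letter $\emptyset$. It remains to iterate one monotone map.

**Algorithm 1.** *Deciding $\dot s,\emptyset\models\mathsf Q_1\pi_1\ldots\mathsf Q_n\pi_n.\chi$.*

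1. Apply Theorem 1 to $\mathcal A_\chi$ for $\mathsf Q_n,\dots,\mathsf Q_1$, obtaining $(Q,q_0,\delta)$.
2. For $\ell=0,1,\ldots$, compute $\theta_\ell=\delta(q_0,\emptyset^\ell)$.
   - If $\theta_\ell=\bot$, return *false*.
   - If $\theta_i\le\theta_\ell$ for some $i<\ell$, return *true*.

The answer *false* is correct by Lemma 1. If the answer is *true*, monotonicity gives $\theta_{m-(\ell-i)}\le\theta_m$ for all $m\ge\ell$. By induction no $\theta_m$ is $\bot$, so this answer is correct as well.

### 5.3 Termination and Complexity

We describe the orders above by *shapes*

$$\tau::=\bullet\mid I\times\tau\mid\mathrm{Or}(\tau)\mid\mathrm{And}(\tau),$$

with $I$ finite. The *depth* of $\tau$ counts its occurrences of Or and And. Its size $|\tau|$ counts the constructors and the elements of the sets $I$.

Let $\tau[j]$ be the quasi-order obtained by reading $\bullet$ as the ordinal $\omega+j$, that is, $\mathbb N$ followed by $j$ infinite elements. The algorithm only uses $j=0$, but the induction below needs all $j$. For $x\in\tau[j]$, let $\|x\|$ be the largest natural number at a leaf of $x$, or $0$ if there is none.

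**Lemma 2.** *For each shape $\tau$ of depth $d$ and each $j$, there is a map $r:\tau[j]\to\Omega_{d+2}$ such that $x\le y$ implies $r(x)\le r(y)$, with strict inequality if $y\not\le x$. Moreover, $N(r(x))$ is bounded by a fixed primitive recursive function of $|\tau|+j+\|x\|$.*

*Proof.* We use induction on $\tau$, for all $j$ at once. For $\bullet$, put $r(x)=x<\Omega_2$. For $I\times\tau$, put $r(i,x)=r(x)$.

*Case* $\mathrm{Or}(\tau)$. The rank on $\tau[j]$ is constant on classes of equivalent elements. Let $M_C$ be the set of classes of maximal elements of $C$. Using the natural sum, put

$$r(C)=\bigoplus_{x\in M_C}\omega^{r(x)}.$$

Equivalent sets have the same maximal classes, and hence equal ranks. Suppose $C\le D$ and $D\not\le C$, so that $M_C\neq M_D$. Each class in $M_C\setminus M_D$ lies strictly below a class in $M_D$. That class is not in $M_C$, since $M_C$ is an antichain. After cancelling common summands, some summand of $r(D)$ therefore remains whose exponent exceeds all remaining exponents of $r(C)$. Hence $r(C)<r(D)$.

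*Case* $\mathrm{And}(\tau)$. We embed $\mathrm{And}(\tau)[j]$ into $\mathrm{Or}(\tau)[j+1]$ by complementation. Let $\iota:\tau[j]\to\tau[j+1]$ keep finite leaves and replace each leaf $\omega+i$ by $\omega+i+1$. This map preserves and reflects the order, and it leaves the value $\omega$ unused. For $C\in\mathrm{And}(\tau)[j]$ with $m=\|C\|$, define the finite set

$$C^\perp=\{y\in\tau[j+1]\mid\|y\|\le m\text{ and }y\notin{\uparrow}\iota(C)\}.$$

We claim that

$${\downarrow}C^\perp=\tau[j+1]\setminus{\uparrow}\iota(C).\tag{3}$$

The right-hand side is downward closed, which gives "$\subseteq$".

Conversely, take $y\notin{\uparrow}\iota(C)$. Obtain $\bar y$ by replacing every finite leaf greater than $m$ with $\omega$. Then $y\le\bar y$ and $\|\bar y\|\le m$. Every leaf $e$ of $\iota(C)$ is at most $m$ or greater than $\omega$. So $e$ lies below a leaf of $y$ iff it lies below the replacement of that leaf. By induction on the shape, $\iota(x)\le y$ iff $\iota(x)\le\bar y$, for each $x\in C$. Thus $\bar y\in C^\perp$, which proves (3).

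Now $C\le D$ iff ${\uparrow}\iota(D)\subseteq{\uparrow}\iota(C)$. By (3), this holds iff $C^\perp\le D^\perp$ in $\mathrm{Or}(\tau)[j+1]$. We put $r(C)=r(C^\perp)$, using the previous case and the induction hypothesis for $\tau[j+1]$.

*Bounds.* Each Or and each And adds one exponentiation to the range of $r$. The recursion for $r(x)$ only meets elements $y\in\sigma[j']$ with $\|y\|\le\|x\|$, where $\sigma$ is a subshape of $\tau$ and $j'\le j+d$. Their number is bounded by a tower of exponentials, uniformly in $|\tau|+j+\|x\|$. Every coefficient in $r(x)$ is at most this number, or at most $\|x\|+j+d$. ∎

**Theorem 2.** *Model checking of HyperATL$^*_\#$ is decidable and lies in $\mathbf F_{\varepsilon_0}$. For fixed $n$, it lies in $\mathbf F_{\Omega_{2n+4}}$ for formulas whose quantifier prefixes have length at most $n$.*

*Proof.* The elements $\theta_k$ of Algorithm 1 belong to $\tau[0]$ for a shape $\tau$ of depth at most $2n+2$. View $C_k=\{\theta_0,\dots,\theta_k\}$ as an element of $\mathrm{And}(\tau)[0]$. We always have $C_{k}\le C_{k-1}$. The converse holds only if $\theta_i\le\theta_k$ for some $i<k$. As long as the algorithm continues, the ordinals

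$$\alpha_k:=r(C_k)<\Omega_{2n+5}$$

therefore decrease strictly. Hence it terminates. Appendix C derives the time bounds. ∎

### 5.4 Capping the Counters

For $b\in\mathbb N$, let $\varphi^b$ be $\varphi$ with counters that saturate at $b$. That is, $\mathsf{lead}(t)$ now requires all values $e_0=\min(b,c)$ and $e_{k+1}=\min(b,e_k+w_t(l_k))$ to be nonnegative, where $l_k$ is the $k$th letter.

**Proposition 3.** *Each $\varphi^b$ can be translated, in primitive recursive time, into an equivalent HyperATL$^*_S$ formula. Given $\mathcal G$ and a closed $\varphi$, we can compute $b_0$ such that $\varphi$ and $\varphi^b$ hold in the same states of $\mathcal G$ for all $b\ge b_0$.*

*Proof.* A capped atom is recognized by a deterministic safety automaton on the chain $\mathit{fail}<0<\dots<b$. Every word acts monotonically on this chain, so no word induces a nontrivial cycle. The automaton is thus counter-free, and the standard translation yields an LTL formula (see Diekert and Gastin 2008).

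Capping preserves the monotonicity of $\mathcal A_\chi$, so Algorithm 1 is also correct for capped formulas. Let $b_0$ be the largest counter value computed while checking all state subformulas of $\varphi$ in all states. For $b\ge b_0$ the cap never acts during these computations, so they return the same answers. ∎

## 6 Lower Bounds

Let $\mathcal G_0$ be the CGS with one agent, an unlabeled initial state, and a second state labeled $a$. The agent chooses the next state freely. Its paths correspond to the subsets of $\{1,2,\ldots\}$. We write $\exists$ for $\langle\!\langle\mathit{Agts}\rangle\!\rangle$ and $\forall$ for $\langle\!\langle\emptyset\rangle\!\rangle$.

### 6.1 One-Sided Counting on Finite Words

For sets of positions, let $X\prec Y$ mean that some prefix contains more elements of $Y$ than of $X$. Then

$$X\prec Y\iff|X|<|Y|\qquad\text{whenever }X\text{ lies entirely before }Y.\tag{4}$$

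Let MSO$^\prec$ be monadic second-order logic on finite words, in negation normal form, extended by unnegated atoms $X\prec Y$. The *alternation depth* of a formula is the largest number of quantifier blocks on a branch of its syntax tree.

**Lemma 3.** *From an MSO$^\prec$ sentence $\Phi$ of alternation depth $d$, we can compute in polynomial time a formula $\varphi$ with $d+O(1)$ blocks of $\exists$ and $\forall$ such that $\mathcal G_0\models\varphi$ iff $\Phi$ is unsatisfiable. The body of $\varphi$ is $(a_\pi\succeq a_{\pi'})\wedge\chi$, where $\chi$ is safe and has neither counting nor nested formulas.*

*Proof.* Replace the letters by existentially quantified sets that partition the positions, and replace positions by singletons. Apart from $\prec$, three kinds of atoms suffice: $X\subseteq Y$, $X\ne\emptyset$, and $X<Y$ (some element of $X$ precedes some element of $Y$). Singletons are defined by $X\neq\emptyset\wedge\neg(X<X)$.

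Bring $\neg\Phi$ into prenex form $\mathsf Q_1X_1\ldots\mathsf Q_mX_m.M$. Here $M$ is a positive Boolean combination of literals of these three kinds and of formulas $D_i=\neg(Y_i\prec Z_i)$, for $1\le i\le p$. We must state that this sentence holds on every domain $[1,e)$.

We use the same name for a path, its set, and the atom $a$ on that path. A path $E$ with least element $e$ fixes the domain, and a path $X$ represents $X\cap[1,e)$. Put

$$\Box\eta:=\eta\,\mathsf W\,E,\qquad\Diamond\eta:=\neg E\ \mathsf W\,(\neg E\wedge\eta).$$

If $E\neq\emptyset$, the following safe formulas express the literals at position 1.

| Atom | Translation | Translation of its negation |
|---|---|---|
| $X\subseteq Y$ | $\Box(\neg X\vee Y)$ | $\Diamond(X\wedge\neg Y)$ |
| $X\ne\emptyset$ | $\Diamond X$ | $\Box\neg X$ |
| $X<Y$ | $\Diamond(X\wedge\mathsf X\Diamond Y)$ | $\Box(\neg X\vee\mathsf X\Box\neg Y)$ |

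Likewise, $\mathit{copy}(U,Y):=(\neg E\wedge(U\leftrightarrow Y))\,\mathsf W\,(E\wedge\mathsf G\neg U)$ states that $U=Y\cap[1,e)$.

Let $M'$ be $M$ with the literals translated and each $D_i$ replaced by a fresh atom $B_i$. Put $\mathit{sel}_i:=B_i\wedge C_i\wedge\bigwedge_{j\ne i}\neg C_j$. The formula $\varphi$ is

$$\begin{aligned}&\forall E\ \mathsf Q_1X_1\ldots\mathsf Q_mX_m\ \exists B_1\ldots B_p\ \forall C_1\ldots C_p\ \exists U\,\exists U'.\\&\quad(U\succeq U')\wedge\mathsf X\Big(\mathsf G\neg E\vee\Big(M'\wedge\bigwedge_i\big(\mathit{sel}_i\to \mathit{copy}(U,Y_i)\wedge \mathit{copy}(U',Z_i)\big)\Big)\Big).\end{aligned}$$

The premises $\mathit{sel}_i$ are propositional, so the body is safe.

If $E=\emptyset$, the choice $U=U'=\emptyset$ satisfies the body. Otherwise, fix the $X_j$ and read $B_i,C_i$ as bits at position 1. At most one $\mathit{sel}_i$ holds, and the $C_j$ can select any $i$ for which $B_i$ is true. If none is selected, $U=U'=\emptyset$ meets all conditions on $U,U'$. If $i$ is selected, suitable $U,U'$ exist iff $D_i$ holds.

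The last three blocks thus state that some bits $B_i$ satisfy $M'$ and all implications $B_i\to D_i$. Since $M$ is positive in the $D_i$, this is equivalent to $M$. ∎

### 6.2 Nested Counters and Hall's Theorem

A *$k$-nested reset counter system* acts on finite unordered trees of height at most $k$, with labels from a finite set. It has finitely many transitions $(p_0,\dots,p_i)\to(q_0,\dots,q_j)$, with $i,j\le k$. A transition chooses a path $v_0,\dots,v_i$ from the root with labels $p_0,\dots,p_i$. It relabels $v_d$ by $q_d$ for $d\le\min(i,j)$. In addition:

- If $j>i$, it attaches below $v_i$ a new path labeled $q_{i+1},\dots,q_j$.
- If $j<i$, it deletes the subtree at $v_{j+1}$.
- If $j=i<k$, it may carry a *reset label* $p$. It then deletes the subtrees at all $p$-labeled children of $v_i$.

Write $T\sqsubseteq T'$ if $T$ results from $T'$ by deleting subtrees. A tree $T$ is *coverable* if the initial tree reaches some $T'\sqsupseteq T$.

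**Proposition 4** (Balasubramanian and Schmidt 2026). *For each fixed $k\ge1$, coverability is $\mathbf F_{\Omega_k}$-complete. With $k$ part of the input, it is $\mathbf F_{\varepsilon_0}$-hard.*

The second statement is due to Decker and Thoma (2016), whose proof Balasubramanian and Schmidt correct.

**Theorem 3.** *Model checking of HyperATL$^*_\#$ is $\mathbf F_{\varepsilon_0}$-hard, already on $\mathcal G_0$ and with a single comparison. There is a constant $c$ such that, for every $k\ge1$, it is $\mathbf F_{\Omega_k}$-hard for formulas with at most $2k+c$ quantifiers on one-agent CGSs.*

*Proof.* We construct an MSO$^\prec$ sentence $\Phi$ that is satisfiable iff a given target tree is coverable.

*Trees as words.* Encode a tree by listing the pairs (label, depth) of its nodes in preorder. A nonempty word is a sequence of such codes iff it starts at depth 0 and the depth never increases by more than one. The parent of a node is the nearest earlier position of smaller depth. So the set $\mathit{ch}(x)$ of children of $x$ is definable with constant alternation depth.

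*Embeddings.* Put $\mathit{Match}_{k+1}:=\top$ and, by downward induction on $d$,

$$\begin{aligned}
\mathit{Emb}_d(x,y)&:=\text{“}x\text{ and }y\text{ have the same label”}\wedge \mathit{Match}_{d+1}(\mathit{ch}(x),\mathit{ch}(y)),\\
\mathit{Match}_d(P,R)&:=\forall X\subseteq P\ \forall Y\subseteq R\ \forall Z\subsetneq X.\ \big(Z\prec Y\ \vee\ \exists x\in X\ \exists y\in R\setminus Y.\ \mathit{Emb}_d(x,y)\big).
\end{aligned}$$

Let $x$ and the elements of $P$ be nodes of depth $d$ in one tree. Let $y$ and the elements of $R$ be nodes of depth $d$ in a tree further right. Writing $T_x$ for the subtree at $x$, we claim:

- $\mathit{Emb}_d(x,y)$ holds iff $T_x\sqsubseteq T_y$.
- $\mathit{Match}_d(P,R)$ holds iff some injection $\mu:P\to R$ satisfies $T_x\sqsubseteq T_{\mu(x)}$ for all $x\in P$.

The second claim is trivial at depth $k+1$, where there are no nodes. The first claim at depth $d$ follows from the second at depth $d+1$.

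For the second claim at depth $d$, consider the bipartite graph that $\mathit{Emb}_d$ defines between $P$ and $R$. By (4), $\mathit{Match}_d$ states that if $Y$ contains all neighbors of $X$, then every proper subset of $X$ is smaller than $Y$. Equivalently, every $X\subseteq P$ has at least $|X|$ neighbors. By Hall's theorem, this holds iff $\mu$ exists.

*Steps.* We can only embed an earlier tree into a later one, so we write computations backward. Let $u<v$ be roots and let $t$ be a transition as above. The formula $\mathit{Step}_t(u,v)$ states that there are

- a downward path $v=v_0,\dots,v_i$ labeled $p_0,\dots,p_i$, and
- a downward path $u=u_0,\dots,u_j$ labeled $q_0,\dots,q_j$,

such that $\mathit{Match}_{d+1}(P_d,R_d)$ holds for all $d\le j$. Here

$$P_d=\mathit{ch}(u_d)\setminus\{u_{d+1}\},\qquad R_d=\begin{cases}\mathit{ch}(v_d)\setminus\{v_{d+1}\}&\text{if }d\le i,\\ \emptyset&\text{if }d>i.\end{cases}$$

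Nothing is removed when $u_{d+1}$ or $v_{d+1}$ is undefined. If $t$ has reset label $p$, we also remove the $p$-labeled nodes from $R_i$.

After $t$ is applied along $v_0,\dots,v_i$, the subtrees hanging off the $d$th node of the rewritten path are exactly those rooted in $R_d$. Hence $\mathit{Step}_t(u,v)$ implies that $T_u$ embeds into a $t$-successor of $T_v$. It also holds whenever $T_u$ is such a successor.

*Computations.* The sentence $\Phi$ states that the word is a sequence of tree codes, that the first is a fixed code of the target, and that the last is a fixed code of the initial tree. It further states that all consecutive roots $u<v$ satisfy

$$\mathit{Emb}_0(u,v)\vee\bigvee_t\mathit{Step}_t(u,v).$$

If a computation $T_0\to\dots\to T_m$ covers the target, then the target followed by $T_m,\dots,T_0$ is a model.

Conversely, a transition that applies to a tree also applies, along the image path, to every larger tree, and it yields a larger result. So coverable trees are closed under transitions and under deletion of subtrees. By induction from right to left, every tree in a model of $\Phi$ is coverable.

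*Size.* The sentence $\Phi$ has polynomial size and alternation depth $2k+O(1)$, and it uses $\prec$ only positively. The classes $\mathbf F_\alpha$ are closed under complement, so Lemma 3 and Proposition 4 give the first statement.

For the second, let $m$ be the length of the longest quantifier block. Replace $\mathcal G_0$ by the one-agent CGS that freely chooses a valuation of $m$ propositions at each step. One path now represents a whole block. This reduction takes exponential time, which is admissible for $\mathbf F_{\Omega_k}$. ∎

**Corollary 1.** *Model checking of HyperATL$^*_\#$ and satisfiability of MSO$^\prec$ are both $\mathbf F_{\varepsilon_0}$-complete.*

*Proof.* The upper bounds follow from Theorem 2 and Lemma 3. The lower bounds follow from Theorem 3 and its proof. ∎

**Corollary 2.** *No function $f$ that is provably total in Peano arithmetic satisfies $\mathcal G_0\models\varphi\iff\mathcal G_0\models\varphi^{f(|\varphi|)}$ for all closed $\varphi$.*

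*Proof.* Such an $f$ lies at some level $\beta<\varepsilon_0$ of the extended Grzegorczyk hierarchy (Schwichtenberg and Wainer 2012, Chapter 4). We may assume $\beta\ge\omega$. Proposition 3 and the primitive recursive algorithm for HyperATL$^*_S$ would then decide model checking on $\mathcal G_0$ at level $\beta$. This contradicts Theorem 3 and the strictness of the hierarchy (Schmitz 2016, Section 5). ∎

### 6.3 Both Restrictions Are Needed

**Proposition 5.** *Model checking becomes undecidable if safe bodies may additionally have (a) a conjunct $\neg(a_\pi\succeq a_{\pi'})$, or (b) a conjunct $\mathsf{GF}\,a_\pi$.*

*Proof.* (a) Extend Lemma 3 to sentences that also contain negated atoms $\neg(X\prec Y)$. These receive their own bits and selectors, and a second pair of existential paths $U_2,U_2'$ with the conjunct $\neg(U_2\succeq U_2')$. When none of them is selected, or $E=\emptyset$, choose $U_2=\emptyset$ and $U_2'=\{1\}$.

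For $X$ before $Y$, the formula $\neg(X\prec Y)\wedge\forall Z\subsetneq X.\,Z\prec Y$ now expresses $|X|=|Y|$. We can therefore compare the unary counters of consecutive configurations exactly, and so define the halting runs of a two-counter machine.

(b) A Büchi one-counter net is a nondeterministic Büchi automaton whose transitions also add integers to a counter that must stay nonnegative. Universality of these nets is undecidable (Böhm et al. 2017). Take a one-agent CGS that freely chooses a letter and a transition at each step. Universality is expressed by $\forall\pi\exists\pi'.\ \chi\wedge\mathsf{lead}(t)\wedge\mathsf{GF}\,\mathit{acc}_{\pi'}$. Here $t$ sums the counter effects on $\pi'$. The safe formula $\chi$ states that the transitions on $\pi'$ form an initial path of the net that reads the letters on $\pi$. ∎

## 7 Conclusion

Coalitions can be compared by how many times they reach a goal, under arbitrary strategic quantification and strategy sharing, as long as the comparisons occur positively in safety formulas. The resulting model-checking problem is $\mathbf F_{\varepsilon_0}$-complete.

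Two questions remain open. Our bounds determine the height of the ordinal tower for $n$ quantifiers only up to a constant factor. Also, our hard instances use many paths and a temporal side condition, so the basic comparison (1) may admit a much faster algorithm.

## A HyperATL$^*_\#$ and HyperATL$^*_S$

*Proof of Proposition 2.* For $m,n\ge1$, let $\mathcal G_{m,n}$ have two agents and two actions. From its unlabeled initial state, equal actions enter one deterministic branch and different actions enter another. On the first branch, $\mathit{tgt}$ holds exactly at positions $1,\dots,m$. On the second, it holds exactly at positions $m+1,\dots,m+n$.

Take $A=A'=\{1,2\}$ and $\xi=\{(1,2)\}$. Then $\pi$ is the first path, and $\pi'$ ranges universally over both. So (1) holds iff $m\ge n$.

Let $u_{m,n}$ be the word obtained by zipping the labels of the two paths. At the initial state, each strategic quantifier is a Boolean combination of the two choices of path, independent of $m$ and $n$. At every other state, there is only one path. By induction, each closed HyperATL$^*_S$ formula translates into a first-order sentence that holds on $u_{m,n}$ iff the formula holds in $\mathcal G_{m,n}$.

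The set of all $u_{m,n}$ is $\omega$-regular. A formula equivalent to (1) would thus make $\{u_{m,n}\mid m\ge n\}$ $\omega$-regular. Pumping the second block of $u_{n,n}$, for large $n$, shows that it is not. ∎

## B Correctness Proof

We complete the proof of Theorem 1. Fix $\Pi$, with $\mathit{zip}(\Pi)=l_0l_1\cdots$. A *history* is a sequence $h=p_0\cdots p_k\in S^+$ with $p_0=\dot s$. It is *safe* if

$$\delta\big(q_0,\ l_0[\pi\mapsto p_0]\cdots l_k[\pi\mapsto p_k]\big)\ne\bot.$$

By Lemma 1, a path $p$ from $\dot s$ satisfies $\dot s,\Pi[\pi\mapsto p]\models\varphi'$ iff all its prefixes are safe.

All action vectors below respect $\xi$. Write $h\cdot(\boldsymbol a,\boldsymbol a')$ for $h$ extended by $\kappa(p_k,\boldsymbol a\oplus\boldsymbol a')$. An *invariant* is a set $T$ of safe histories that contains $\dot s$ and in which every $h$ satisfies

$$\begin{aligned}&\exists\boldsymbol a\,\forall\boldsymbol a'.\ h\cdot(\boldsymbol a,\boldsymbol a')\in T&&\text{if }\mathsf Q=\langle\!\langle A\rangle\!\rangle_\xi,\\&\forall\boldsymbol a\,\exists\boldsymbol a'.\ h\cdot(\boldsymbol a,\boldsymbol a')\in T&&\text{if }\mathsf Q=[\![A]\!]_\xi.\end{aligned}$$

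Along a branch of a run of the new automaton, the second components are determined by the first components. The histories in a run tree thus form an invariant, and every invariant unravels into a run tree. It remains to show that an invariant exists iff $\dot s,\Pi\models\mathsf Q\pi.\varphi'$.

*From an invariant to strategies.* For $\langle\!\langle A\rangle\!\rangle_\xi$, let $A$ play a witness $\boldsymbol a$ at each $h\in T$. For $[\![A]\!]_\xi$ and a given $\boldsymbol f$, let $\overline A$ play at each $h\in T$ a witness $\boldsymbol a'$ for the vector that $\boldsymbol f$ prescribes at $h$. Outside $T$, let these agents all play one fixed action. The resulting strategies respect $\xi$, and their outcomes stay in $T$.

*From strategies to an invariant.* For $\langle\!\langle A\rangle\!\rangle_\xi$, take a witness $\boldsymbol f$. Let $T$ consist of the histories generated by $\boldsymbol f$ and arbitrary sequences of vectors $\boldsymbol a'$. Each such sequence is realized by a strategy vector that respects $\xi$. So all these histories are safe, and $T$ is an invariant.

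For $[\![A]\!]_\xi$, let $R_0$ be the set of unsafe histories, and put

$$R_{i+1}=R_i\cup\{h\mid\exists\boldsymbol a\,\forall\boldsymbol a'.\ h\cdot(\boldsymbol a,\boldsymbol a')\in R_i\}.$$

Let $T$ be the complement of $\bigcup_iR_i$. As there are finitely many $\boldsymbol a'$, every $h\in T$ satisfies the required one-step condition. If $\dot s$ belonged to some $R_i$, then $A$ could decrease the index at every step and force an unsafe history. This would contradict $\dot s,\Pi\models[\![A]\!]_\xi\pi.\varphi'$. Hence $T$ is an invariant. ∎

## C Model-Checking Complexity

We complete the proof of Theorem 2. Let $z$ be the input size, and let $K$ be the largest value of $c+\sum_i|c_i|$ among the counting terms. One step increases the largest counter by at most $K$, so $\|\theta_k\|\le(k+1)K$.

By Lemma 2, $N(\alpha_k)$ is bounded by a fixed primitive recursive function of $z+k$. The same holds for the running time of the entire procedure, provided that every call of Algorithm 1 stops by step $k$. This includes the calls for all states and subformulas, as well as the counting-free bodies.

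Choose a strictly increasing primitive recursive $g$ that dominates both bounds and satisfies $g(x)\ge2x+4$. Put $x=g(z)$. Then

$$N(\alpha_k)\le g(z+k)\le g^k(x).$$

Suppose the longest call stops at step $\ell$, so that its ordinals $\alpha_0,\dots,\alpha_{\ell-1}$ decrease strictly. By Proposition 1(1), the total time is at most

$$g(z+\ell)\le g^\ell(x)\le F_{g,\Omega_m}(x)\qquad\text{for every }m\ge2n+4.$$

For fixed $n$, take $m=2n+4$. In general, take $m=x+1$, which gives the bound $F_{g,\varepsilon_0}(g(z))$. Proposition 1(2) yields membership in $\mathbf F_{\Omega_{2n+4}}$ and $\mathbf F_{\varepsilon_0}$, respectively. ∎
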